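\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the best convergence rate of the SPDG algorithm with variable scaling factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alves and Lima proved that the scaled proximal decomposition (SPDG) algorithm, with scaling factor $1/L$, converges at the rate $(1+1/\kappa)^{-1/2}$ for $\eta$-strongly monotone and $L$-Lipschitz operators, where $\kappa=L/\eta$. We determine the infimum of the rates that can be guaranteed when the scaling factor changes at every iteration, by any rule. If $\kappa\geq\sqrt2$, the constant factor $1/L$ is optimal, and the iteration bound of Alves and Lima is sharp up to a factor $1+O(1/\kappa)$. If $1<\kappa<\sqrt2$, alternating factors are faster, and the infimum is $\sqrt{1-\kappa^{-2}}$. For each $\kappa$, one problem in the plane gives the lower bound for all rules.

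Gradients of convex functions behave differently. For $\kappa\geq25$, two alternating factors of ratio $3+2\sqrt2$ give the rate $(1+2\sqrt{2/\kappa}+1/\kappa)^{-1/2}$. As $\kappa\to\infty$, this divides the worst-case iteration count of the best constant factor by $\sqrt2$, and no schedule of period two gains more. We also construct an infinite-dimensional quadratic program showing that rules with values in $[K/L,1/(K\eta)]$ gain at most $\sqrt3+o(1)$ as $K\to\infty$. Over-relaxation is known to gain $2$.
\end{abstract}

\section*{Introduction}

Let $T$ be a maximal monotone operator on a real Hilbert space $\HH$, and let $V$ be a closed subspace. The system
\begin{align}\label{eq:pi}
 x\in V,\quad u\in V^\perp,\quad u\in T(x)
\end{align}
goes back to Spingarn~\cite{Sp}, who solved it by applying the proximal point method to the partial inverse of $T$. Mahey, Oualibouch and Tao~\cite{MOT} inserted a scaling factor $\gamma>0$ in that method. The result is the scaled proximal decomposition on the graph of a maximal monotone operator (SPDG) algorithm.

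Suppose that $T$ is $\eta$-strongly monotone and $L$-Lipschitz, and put $\kappa=L/\eta$. Alves and Lima~\cite{AL} showed that the partial inverse is then strongly monotone. They deduced that, with $\gamma=1/L$, the distance to the solution decays at the rate $(1+1/\kappa)^{-1/2}$.

For constant $\gamma$, the algorithm is a case of Douglas--Rachford splitting, and the sharpest known bounds come from that side. Giselsson~\cite[Theorem 6.5]{Gi} obtained the rate $\frac12\bigl(1+\sqrt{(\kappa-1)/(\kappa+1)}\bigr)$ for $\gamma=1/L$. He proved tightness for sums of two operators by pairing a planar rotation with an operator that depends on $\gamma$. When $T$ is a gradient, Giselsson and Boyd~\cite[Theorems 2 and 3]{GB} showed that the best constant factor is $1/\sqrt{\eta L}$, with exact worst-case rate $(1+1/\sqrt\kappa)^{-1}$. For the fully over-relaxed (Peaceman--Rachford) iteration, their rate is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

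In practice the scaling factor is often updated along the iterations~\cite{HYW,MDBH}, and these tightness results then no longer apply. General convergence theorems cover sequences of factors with summable increments~\cite{LT} (see also~\cite{ABDT}), but do not say whether the worst-case rate can be improved. We study how much can be gained by varying the scaling factor, with the algorithm otherwise unchanged.

Under the assumptions of~\cite{AL}, Theorem~\ref{th:main} gives the exact answer. No rule beats the constant factor $1/L$ when $\kappa\geq\sqrt2$, even if it knows the operator and the solution. When $1<\kappa<\sqrt2$, the best rate is approached by alternating a very small and a very large factor.

For gradients, variable scaling does help on ill-conditioned problems. Theorem~\ref{th:alt} shows, for $\kappa\geq25$, that a schedule of period two attains the rate $1-\sqrt2/\sqrt\kappa+O(1/\kappa)$, against $1-1/\sqrt\kappa+O(1/\kappa)$ for the best constant factor. The number $\sqrt2$ is optimal for period two (Proposition~\ref{pr:two}). It cannot be raised above $\sqrt3+2/\log K$ by any rule with values in $[K/L,1/(K\eta)]$, where $K\geq4$ (Theorem~\ref{th:three}). We do not close the gap between $\sqrt2$ and $\sqrt3$.

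The closest analogues of these results concern gradient descent. There, nonconstant stepsizes are known to accelerate convergence~\cite{AP,Gr}, the number $1+\sqrt2$ also appears~\cite{AP}, and limits on the acceleration were recently found~\cite{LY,MC}. Other borrowed ideas are credited where they are used.

\medskip\noindent
Section~\ref{sec:pre} states the algorithm and computes its iteration matrix in the plane. Section~\ref{sec:mon} treats strongly monotone operators, and Section~\ref{sec:cvx} treats gradients. Section~\ref{sec:cr} records what remains open.

\section{Notation and basic results}\label{sec:pre}

We write $P_V$ and $P_{V^\perp}$ for the orthogonal projections, fix $0<\eta<L$, and assume the following throughout:
\begin{itemize}
\item[A1)] $V$ is a closed subspace of the real Hilbert space $\HH$.
\item[A2)] $T:\HH\to\HH$ satisfies $\inner{z-z'}{T(z)-T(z')}\geq\eta\norm{z-z'}^2$ for all $z,z'$.
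\item[A3)] $\norm{T(z)-T(z')}\leq L\norm{z-z'}$ for all $z,z'$.
\end{itemize}
Problem \eqref{eq:pi} then has a unique solution $(x^*,u^*)$.

\medskip\noindent
\fbox{\begin{minipage}{0.96\linewidth}
\begin{algorithm}\label{alg}
{\bf SPDG algorithm with variable scaling factors}
\end{algorithm}
\begin{itemize}
\item[(0)] Take $x_0\in V$ and $y_0\in V^\perp$, and put $k=1$.
\item[(1)] Choose $\gamma_k>0$ and compute
\[
 \tilde x_k=(\gamma_kT+I)^{-1}(x_{k-1}+\gamma_ky_{k-1}),\qquad
 u_k=\gamma_k^{-1}(x_{k-1}+\gamma_ky_{k-1}-\tilde x_k).
\]
\item[(2)] Put $x_k=P_V\tilde x_k$ and $y_k=P_{V^\perp}u_k$, increase $k$ by one and return to (1).
\end{itemize}
\end{minipage}}

\medskip\noindent
{\bf Remarks.}
\begin{itemize}
\item[(i)] With constant $\gamma_k$, this is the algorithm of~\cite{AL,MOT} without its stopping test. We have $u_k=T(\tilde x_k)$, and projecting step (1) gives
\begin{align}\label{eq:step}
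 x_{k-1}=x_k+\gamma_kP_Vu_k,\qquad y_{k-1}=y_k+\gamma_k^{-1}P_{V^\perp}\tilde x_k.
\end{align}
\item[(ii)] We measure the error by
\[
 d_k:=\sqrt{\norm{x_k-x^*}^2+\bar\gamma^2\norm{y_k-u^*}^2},
\]
where $\bar\gamma=1/L$ in Section~\ref{sec:mon} and $\bar\gamma=1/\sqrt{\eta L}$ in Section~\ref{sec:cvx}. The \emph{worst-case rate} of a rule for choosing $\gamma_k$ is the supremum of $\limsup_k d_k^{1/k}$ over the admissible problems and starting points. It does not depend on $\bar\gamma$.
\item[(iii)] The algorithm keeps its form when $T$, $x_k$, $y_k$ and $\gamma_k$ are replaced by
\[
 \bar\gamma\bigl(T(\cdot+x^*)-u^*\bigr),\quad x_k-x^*,\quad \bar\gamma(y_k-u^*),\quad \gamma_k/\bar\gamma.
\]
In all proofs and examples we therefore take $x^*=u^*=0$ and $\bar\gamma=1$. In these units we write $r_k:=\gamma_k+\gamma_k^{-1}\geq2$.
\end{itemize}

Our examples are built from \emph{planar problems}, in which $\HH=\RR^2$, $V=\RR\times\{0\}$ and $T=(T_{ij})$ is a matrix. In that case we identify $x_k$ and $y_k$ with real numbers.

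\begin{proposition}\label{pr:plane}
For a planar problem with $\det T=1$,
\[
 \begin{pmatrix}x_k\\y_k\end{pmatrix}
 =\frac{1}{r_k+\tr T}
 \begin{pmatrix}\gamma_k^{-1}+T_{22}&-\gamma_kT_{12}\\ \gamma_k^{-1}T_{21}&\gamma_k+T_{22}\end{pmatrix}
 \begin{pmatrix}x_{k-1}\\y_{k-1}\end{pmatrix}.
\]
\end{proposition}
\begin{proof}
Since $\det(I+\gamma_kT)=\gamma_k(r_k+\tr T)$, Cramer's rule gives
\[
 (r_k+\tr T)\,\tilde x_k=
 \begin{pmatrix}(\gamma_k^{-1}+T_{22})x_{k-1}-\gamma_kT_{12}y_{k-1}\\
 -T_{21}x_{k-1}+(1+\gamma_kT_{11})y_{k-1}\end{pmatrix}.
\]
The first coordinate of $\tilde x_k$ is $x_k$, and the second determines $y_k$ through \eqref{eq:step}.
\end{proof}

\section{On the best rate for strongly monotone operators}\label{sec:mon}

Define $c:=\eta/L$, $s:=\sqrt{1-c^2}$ and
\begin{align}\label{eq:lambda}
 \lambda:=\begin{cases}
 \sqrt{\dfrac{1+s}{2(1+c)}}&\text{if }\kappa\geq\sqrt2,\\[3mm]
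 s&\text{if }\kappa\leq\sqrt2.
 \end{cases}
\end{align}
The two expressions agree at $\kappa=\sqrt2$, where $c=s$. After normalization, $L=1$ and $\eta=c$.

Consider the planar problem
\begin{align}\label{eq:rot}
 T=\begin{pmatrix}c&-s\\s&c\end{pmatrix},\qquad x_0=y_0=1,
\end{align}
which satisfies A1)--A3). The rotation is the one used in~\cite{Gi}, but here nothing in the problem depends on the scaling. To bound all products of iteration matrices from below, we use a homogeneous function on an invariant cone, as in the antinorm method for lower spectral radii~\cite{GP}. The function is the indefinite form
\[
 \Phi(x,y):=2xy-s(x^2+y^2).
\]

\begin{proposition}\label{pr:phi}
On problem \eqref{eq:rot}, for every sequence of positive scaling factors,
\[
 \Phi(x_k,y_k)\geq\lambda^2\,\Phi(x_{k-1},y_{k-1})\qquad\forall k\geq1.
\]
\end{proposition}
\begin{proof}
Write $\gamma=\gamma_k$ and $r=r_k$. By Proposition~\ref{pr:plane},
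\[
 x_k=\frac{(\gamma^{-1}+c)x_{k-1}+\gamma sy_{k-1}}{r+2c},\qquad
 y_k=\frac{\gamma^{-1}sx_{k-1}+(\gamma+c)y_{k-1}}{r+2c}.
\]
Hence $p_k:=x_k-sy_k$ and $q_k:=y_k-sx_k$ satisfy
\[
 p_k=\frac{c\,(p_{k-1}+c\gamma^{-1}x_{k-1})}{r+2c},\qquad
 q_k=\frac{c\,(q_{k-1}+c\gamma y_{k-1})}{r+2c}.
\]
By induction, $x_k,y_k,p_k,q_k$ are positive. The same four formulas give
\begin{align}\label{eq:back}
 x_{k-1}=x_k+\frac{\gamma p_k}{c},\qquad y_{k-1}=y_k+\frac{q_k}{c\gamma}.
\end{align}

Abbreviate $p=p_k$, $q=q_k$ and $\Phi_k=\Phi(x_k,y_k)$. We have $\Phi_k=x_kq+y_kp$, $c^2x_k=p+sq$ and $c^2y_k=q+sp$, so that
\begin{align}\label{eq:phipq}
 c^2\Phi_k=2pq+s(p^2+q^2).
\end{align}
Since $\nabla\Phi(x_k,y_k)=2(q,p)$, expanding $\Phi$ along \eqref{eq:back} yields
\[
 c^2\Phi_{k-1}=c^2\Phi_k+2(cr+1)pq-s(\gamma^2p^2+\gamma^{-2}q^2).
\]
Put $m=\lambda^{-2}-1>0$. The last two identities and the arithmetic--geometric mean inequality give
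\begin{align*}
 c^2(\lambda^{-2}\Phi_k-\Phi_{k-1})
 &=s\bigl[(m+\gamma^2)p^2+(m+\gamma^{-2})q^2\bigr]-2(cr+1-m)pq\\
 &\geq2pq\,G(r),
\end{align*}
where
\[
 G(r):=s\sqrt{(m-1)^2+mr^2}-cr-1+m.
\]
It remains to check that $G\geq0$ on $[2,\infty)$.

If $\kappa\leq\sqrt2$, then $m=c^2/s^2\geq1$, and $G(r)\geq s\sqrt m\,r-cr=0$.

If $\kappa\geq\sqrt2$, then $m+1=2(1+c)/(1+s)$ and $0\leq s-c<1$. Therefore
\begin{align*}
 G(2)&=(1+s)(m+1)-2(1+c)=0,\\
 G'(2)&=\frac{2sm}{m+1}-c=\frac{(s-c)-(s-c)^2}{1+c}\geq0.
\end{align*}
As $G$ is convex, the claim follows.
\end{proof}

The next proposition shows that the second branch of \eqref{eq:lambda} can be approached on every problem.

\begin{proposition}\label{pr:small}
Let $\kappa\leq\sqrt2$, $0<\xi\leq1$ and $\theta=s\xi/2$. Take $\gamma_k=\theta/L$ for odd $k$ and $\gamma_k=1/(\theta L)$ for even $k$. Under \emph{A1)--A3)},
\[
 d_k\leq2(s+\xi)^{k-1}d_0\qquad\forall k\geq1.
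\]
\end{proposition}
\begin{proof}
If $u=T(x)$, then $\inner xu\geq c\norm x^2$ and $\norm u\leq\norm x$. Since $2c^2\geq1$, it follows that
\begin{align*}
 \norm{u-cx}^2&\leq\norm u^2-c^2\norm x^2\leq s^2\norm x^2,\\
 \norm{x-cu}^2&\leq(1-2c^2)\norm x^2+c^2\norm u^2\leq s^2\norm u^2.
\end{align*}

For odd $k$, put $\mu_k=\norm{x_{k-1}}+\xi\norm{y_{k-1}}$. From $\tilde x_k+\theta u_k=x_{k-1}+\theta y_{k-1}$ and $\inner{\tilde x_k}{u_k}\geq0$ we get $\norm{\tilde x_k}\leq\norm{x_{k-1}}+\theta\norm{y_{k-1}}$. In particular, $\norm{x_k}\leq\mu_k$. By \eqref{eq:step},
\[
 (1+c\theta)y_k=P_{V^\perp}(u_k-c\tilde x_k)+c\theta y_{k-1},
\]
so $\norm{y_k}\leq s\norm{\tilde x_k}+c\theta\norm{y_{k-1}}\leq s\mu_k$.

For even $k$, put $\mu_k=\norm{y_{k-1}}+\xi\norm{x_{k-1}}$. The same argument, with $(x,\tilde x,V)$ and $(y,u,V^\perp)$ exchanged, gives $\norm{y_k}\leq\mu_k$ and $\norm{x_k}\leq s\mu_k$.

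In both cases $\mu_{k+1}\leq(s+\xi)\mu_k$ and $d_k\leq\sqrt2\,\mu_k$. Finally, $\mu_1\leq\sqrt2\,d_0$.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{th:main}
Let $\lambda$ be as in \eqref{eq:lambda}.
\begin{itemize}
\item[\emph{(a)}] There are a planar problem satisfying \emph{A1)--A3)} and a starting point with $d_0>0$ such that, for every sequence of positive scaling factors,
\[
 d_k\geq\lambda^kd_0\qquad\forall k\geq0.
\]
\item[\emph{(b)}] Under \emph{A1)--A3)}, the infimum of the worst-case rates of all scaling rules is $\lambda$. The constant factor $1/L$ attains it if and only if $\kappa\geq\sqrt2$, and in that case $d_k\leq\lambda^kd_0$ for all $k$.
\end{itemize}
\end{theorem}
\begin{proof}
We have $\Phi(x,y)\leq(1-s)(x^2+y^2)$, with equality when $x=y$. On problem \eqref{eq:rot}, Proposition~\ref{pr:phi} therefore gives
\[
 (1-s)d_k^2\geq\Phi_k\geq\lambda^{2k}\Phi_0=(1-s)\lambda^{2k}d_0^2.
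\]
This proves (a).

For (b), we first repeat the argument of~\cite{Gi} for $\gamma_k\equiv1$. We have $\norm{\tilde x_k+u_k}=d_{k-1}$ and
\[
 2(x_k+y_k)=(\tilde x_k+u_k)+(P_V-P_{V^\perp})(\tilde x_k-u_k).
\]
Assumptions A2) and A3) give $2\inner{\tilde x_k}{u_k}\geq c(\norm{\tilde x_k}^2+\norm{u_k}^2)$, which is equivalent to $\norm{\tilde x_k-u_k}\leq\frac{s}{1+c}\norm{\tilde x_k+u_k}$. Thus
\[
 d_k\leq\lambda_1d_{k-1},\qquad
 \lambda_1:=\frac{1+c+s}{2(1+c)}=\sqrt{\frac{1+s}{2(1+c)}}.
\]
Equality holds on problem \eqref{eq:rot}, where $x_k=y_k=\lambda_1^k$.

If $\kappa\geq\sqrt2$, then $\lambda_1=\lambda$ and we are done. If $\kappa<\sqrt2$, the infimum is $s$ by (a) and Proposition~\ref{pr:small}, whereas
\[
 2(1+c)(\lambda_1-s)=(c-s)+(c-s)^2>0.\qedhere
\]
\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] In (a), the problem is fixed before the factors are chosen. The bound therefore covers adaptive rules, every realization of a random rule, and rules that know the solution.
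\item[(ii)] In~\cite{AL}, the number of iterations needed for $d_k^2\leq\rho$ is bounded by $2+\log(d_0^2/\rho)/\log(1+1/\kappa)$. By (a), at least $\log(d_0^2/\rho)/\log\lambda^{-2}$ are needed in the worst case. For $\kappa\geq\sqrt2$,
\[
 \log\lambda^{-2}=\log(1+1/\kappa)+\log\frac{2}{1+s}=\log(1+1/\kappa)+O(\kappa^{-2}).
\]
For the data $L=57$ and $\eta=9$ discussed in~\cite{AL}, the coefficient of $\log(d_0^2/\rho)$ can be lowered from about $6.82$ to about $6.54$, and no scaling rule lowers it further.
\item[(iii)] The residual in the termination criterion of~\cite{AL} cannot decay at a better rate either. By \eqref{eq:step}, \eqref{eq:back} and \eqref{eq:phipq}, problem \eqref{eq:rot} has
\[
 \norm{P_{V^\perp}\tilde x_k}^2+\norm{P_Vu_k}^2=\frac{p_k^2+q_k^2}{c^2}
 \geq\frac{\Phi_k}{1+s}\geq\frac{1-s}{1+s}\,\lambda^{2k}d_0^2.
\]
\end{itemize}

\section{On the convergence rate for convex programs}\label{sec:cvx}

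We now add the assumption
\begin{itemize}
\item[A4)] $T=\nabla f$ for a convex function $f:\HH\to\RR$.
\end{itemize}
Problem \eqref{eq:pi} then amounts to minimizing $f$ over $V$. Put $\eps:=1/\sqrt\kappa$. After normalization, $\eta=\eps$, $L=1/\eps$, $\nabla f(0)=0$ and, without loss of generality, $f(0)=0$.

\subsection{On two alternating scaling factors}

Let $t:=1+\sqrt2$, so that $t-t^{-1}=2$, and define
\[
 A:=1+\eps t,\quad B:=1+\eps/t,\quad R:=AB=1+2\sqrt2\,\eps+\eps^2,\quad \nu:=1-\eps^2.
\]
In this subsection the normalized factors are $\gamma_k=t$ for odd $k$ and $\gamma_k=1/t$ for even $k$.

We use A4) through the reduction to plain convexity employed in~\cite{THG}. The function $f_1=f-\frac\eps2\norm\cdot^2$ is convex and has a $(\nu/\eps)$-Lipschitz gradient. Hence $\psi:=\nu f_1^*-\frac\eps2\norm\cdot^2$ is proper, closed and convex. If $u=T(x)$, then $x\in\partial f_1^*(u-\eps x)$, and so $x-\eps u\in\partial\psi(u-\eps x)$. Since $\psi(0)=0$ and $0\in\partial\psi(0)$, both $\psi$ and $\varphi:=\psi^*$ are nonnegative. For
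\[
 a_k:=\tilde x_k-\eps u_k,\qquad b_k:=u_k-\eps\tilde x_k,
\]
the Fenchel--Young inequality reads
\begin{align}\label{eq:fy}
 \inner{a_i}{b_j}\leq\varphi(a_i)+\psi(b_j),\qquad\text{with equality if }i=j.
\end{align}

Put $g_k:=P_Vb_k$ and $h_k:=P_{V^\perp}a_k$. The definitions and \eqref{eq:step} give
\begin{gather}
 \inner{a_i}{b_j}=\inner{\nu x_i-\eps g_i}{g_j}+\inner{h_i}{\nu y_j-\eps h_j},\label{eq:ab}\\
 x_{k-1}=(1+\eps\gamma_k)x_k+\gamma_kg_k,\qquad
 y_{k-1}=(1+\eps/\gamma_k)y_k+h_k/\gamma_k.\label{eq:gh}
\end{gather}
Introduce the quadratic forms
\begin{align*}
 Q_1(z,v)&:=\frac\nu2\norm z^2+\frac\eps2\norm v^2,\\
 Q_2(z,v)&:=\frac1{2A}\bigl(\nu B\norm z^2-2\nu\inner zv+B\norm v^2\bigr)\geq\frac{\nu}{2A}\norm{z-v}^2.
\end{align*}
Our energy exchanges the primal and dual roles at every iteration:
\[
 E_k:=\begin{cases}
 Q_1(x_k,g_k)+Q_2(y_k,h_k)+\varphi(a_k)&\text{for odd }k,\\
 Q_2(x_k,g_k)+Q_1(y_k,h_k)+\psi(b_k)&\text{for even }k.
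 \end{cases}
\]

\begin{proposition}\label{pr:energy}
If $\kappa\geq25$, then $RE_k\leq E_{k-1}$ for all $k\geq2$.
\end{proposition}
\begin{proof}
Let $k$ be even. We drop the index $k$ and mark the index $k-1$ with a prime. By \eqref{eq:gh}, $x'=Bx+g/t$ and $y'=Ay+th$. Substituting these expressions, we obtain
\begin{multline*}
 Q_1(x',g')-RQ_2(x,g)-tB\inner{\nu x-\eps g}{g}+\inner{\nu x'-\eps g'}{g}\\
 =\frac\eps2\norm{g'-g}^2+\frac\eps2(1+2B)\norm g^2
\end{multline*}
and
\begin{multline*}
 Q_2(y',h')-RQ_1(y,h)-tB\inner{h}{\nu y-\eps h}+\inner{h'}{\nu y-\eps h}\\
 =\frac{B}{2A}\norm{h'-th}^2+\frac{\eps B}{2}\Bigl(t+\frac tA-A\Bigr)\norm h^2.
\end{multline*}
On the left of the first identity, the coefficient of $\inner xg$ is $\nu B(t^{-1}+2-t)=0$, and that of $\norm g^2$ is $\frac12(\nu-B^2)+\eps tB=\eps(1+B)$. In the second, the terms containing $y$ cancel, and the others are collected using $\nu t+\eps A=tB$.

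Both right-hand sides are nonnegative, because $A\leq t$ for $\eps\leq1/5$. Add the identities and use \eqref{eq:ab}, \eqref{eq:fy} and $\varphi\geq0$ to find
\begin{align*}
 E_{k-1}-RE_k&\geq tB\inner ab-\inner{a'}{b}+\varphi(a')-R\psi(b)\\
 &\geq(tB-1-R)\,\psi(b).
\end{align*}
The coefficient $tB-1-R=\sqrt2-1-(2\sqrt2-1)\eps-\eps^2$ is positive for $\eps\leq1/5$. This settles the even case.

For odd $k\geq3$, we have $y'=By+h/t$ and $x'=Ax+tg$. The same computation applies with $(x,g,a,\varphi)$ and $(y,h,b,\psi)$ exchanged.
\end{proof}

\begin{theorem}\label{th:alt}
Assume \emph{A1)--A4)} and $\kappa\geq25$. Run \emph{Algorithm~\ref{alg}} with
\[
 \gamma_k=\frac{\sqrt2+1}{\sqrt{\eta L}}\ \text{ for odd }k,\qquad
 \gamma_k=\frac{\sqrt2-1}{\sqrt{\eta L}}\ \text{ for even }k.
\]
Then
\[
 d_k\leq14\Bigl(1+\frac{2\sqrt2}{\sqrt\kappa}+\frac1\kappa\Bigr)^{-k/2}d_0\qquad\forall k\geq1,
\]
and the rate in this bound is the exact worst-case rate of the schedule.
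\end{theorem}
\begin{proof}
Let $k$ be even. By Proposition~\ref{pr:energy} and $A\leq R$, each of $\norm{y_k}^2$, $\norm{x_{k-1}}^2$ and $\norm{x_k-g_k}^2$ is at most $2E_{k-1}/\nu$. The same bound holds for $\norm{x_k}^2$, since $B\geq1$ and \eqref{eq:gh} gives
\[
 (1+tB)x_k=tx_{k-1}+(x_k-g_k).
\]
The odd case is symmetric. Consequently,
\[
 d_k^2\leq\frac4\nu E_{k-1}\leq\frac4\nu R^{2-k}E_1\qquad\forall k\geq2.
\]

To bound $E_1$, let $\Sigma=\norm{\tilde x_1}^2+\norm{u_1}^2$. As $\inner{\tilde x_1}{u_1}\geq0$,
\[
 d_1^2\leq\Sigma\leq\norm{\tilde x_1+tu_1}^2=\norm{x_0+ty_0}^2\leq6d_0^2,
\]
and $\norm{a_1}^2+\norm{b_1}^2\leq(1+\eps^2)\Sigma$. Moreover, $Q_i(z,v)\leq\norm z^2+\norm v^2$ for $i=1,2$, and $\varphi(a_1)\leq\inner{a_1}{b_1}$. Thus
\[
 E_1\leq\Sigma+\tfrac32(1+\eps^2)\Sigma\leq16d_0^2.
\]
Since $\nu\geq0.96$ and $R\leq1.61$, we get $d_k^2\leq196R^{-k}d_0^2$ for all $k\geq1$.

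Finally, if $V=\HH=\RR$ and $T(x)=\eps x$, then $d_k=R^{-k/2}d_0$ for even $k$.
\end{proof}

\noindent{\bf Remark.}
The rate of the best constant factor~\cite{GB} is $(1+2/\sqrt\kappa+1/\kappa)^{-1/2}$. Alternation replaces $2$ by $2\sqrt2$ in this expression, at the same cost per iteration.

\subsection{On lower bounds from quadratic programs}

Put $\sigma:=1+\eps^2$ and $J:=[\eps^2,1]$. For $w\in J$, let
\[
 T(w):=\frac1\eps\begin{pmatrix}\sigma-w&\beta\\\beta&w\end{pmatrix},\qquad
 \beta:=\sqrt{(w-\eps^2)(1-w)}.
\]
This symmetric matrix has eigenvalues $\eps$ and $1/\eps$, so it defines a planar problem satisfying A1)--A4). By Proposition~\ref{pr:plane}, its $k$th iteration matrix is
\begin{align}\label{eq:M}
 M_k(w)=\frac1{\sigma+\eps r_k}
 \begin{pmatrix}w+\eps/\gamma_k&-\gamma_k\beta\\\beta/\gamma_k&w+\eps\gamma_k\end{pmatrix},
 \qquad\det M_k(w)=\frac{w}{\sigma+\eps r_k}.
\end{align}
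We write $\Pi_k(w):=M_k(w)\cdots M_1(w)$. We first show that the gain $\sqrt2$ is optimal for period two.

\begin{proposition}\label{pr:two}
Let $\kappa\geq2500$. For every sequence of positive scaling factors of period two, there are a planar problem satisfying \emph{A1)--A4)} and a starting point such that
\[
 \limsup_{k\to\infty}d_k^{1/k}\geq\exp\Bigl(-\frac{\sqrt2}{\sqrt\kappa}-\frac9\kappa\Bigr).
\]
\end{proposition}
\begin{proof}
Let $m=\min\{\gamma_1+\gamma_2,\gamma_1^{-1}+\gamma_2^{-1}\}$. Since
\[
 M_k(1)=\diag\bigl((1+\eps\gamma_k)^{-1},(1+\eps/\gamma_k)^{-1}\bigr),
\]
the matrix $\Pi_2(1)$ has an eigenvalue at least $e^{-\eps m}$. Starting at a corresponding eigenvector proves the claim if $m\leq2\sqrt2+18\eps$.

Otherwise, $\chi:=\gamma_1/\gamma_2+\gamma_2/\gamma_1$ satisfies $\chi\geq m^2-2>6+100\eps$. As $m>2$, the number $1$ lies between $\gamma_1$ and $\gamma_2$. This implies $r_1,r_2\leq\chi$ and $r_1r_2\leq2\chi$. From \eqref{eq:M},
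\begin{multline*}
 (\sigma+\eps r_1)(\sigma+\eps r_2)\det\bigl(I+\Pi_2(w)\bigr)\\
 =\sigma^2+3w^2+\eps(\sigma+w)(r_1+r_2)+2\eps^2r_1r_2-\chi w(\sigma-w).
\end{multline*}
At $w=\sigma/3\in J$, the right-hand side is at most
\[
 \tfrac29\sigma^2\bigl[6-\chi(1-12\eps-18\eps^2)\bigr].
\]
This is negative: for $\eps\leq1/50$ we have $12\eps+18\eps^2\leq12.5\eps$ and $(6+100\eps)(1-12.5\eps)\geq6$. Hence $\Pi_2(\sigma/3)$ has a real eigenvalue below $-1$, and the algorithm diverges from a corresponding eigenvector.
\end{proof}

For general sequences we study $\pi_k(w):=\tr\Pi_k(w)$. It has total degree at most $k$ in $(w,\beta)$ and is even in $\beta$. It is therefore a polynomial in $w$ of degree at most $k$, which can be evaluated at complex $w$ through \eqref{eq:M} with either square root.

\begin{proposition}\label{pr:trace}
Let $k\geq1$, and let $\ell$ be the coefficient of $w^k$ in $\pi_k$.
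\begin{itemize}
\item[\emph{(a)}] For all positive scaling factors, $\pi_k(\sigma)\geq1$ and $\ell>0$.
\item[\emph{(b)}] If $\eps\max\{\gamma_j,\gamma_j^{-1}\}\leq\delta$ for $j=1,\dots,k$, then
\[
 |\pi_k(w)|\leq2\ell\,(|w|+|\beta|+\delta)^k\qquad\forall w\in\mathbb C.
\]
\end{itemize}
\end{proposition}
\begin{proof}
At $w=\sigma$ we may take $\beta=i\eps$. Every $M_j(\sigma)$ then fixes the vector $(1,i)^\top$. Thus $\pi_k(\sigma)=1+\det\Pi_k(\sigma)\geq1$.

As $w\to+\infty$, we may take $\beta/w\to i$. Then $(\sigma+\eps r_j)M_j(w)/w$ tends to the rank-one matrix $(1,i/\gamma_j)^\top(1,-i\gamma_j)$. Reading indices modulo $k$ in the rest of the proof, we obtain
\[
 \ell=\prod_{j=1}^k\frac{1+\gamma_{j+1}/\gamma_j}{\sigma+\eps r_j}>0.
\]

For (b), write $(\sigma+\eps r_j)M_j=D_j^{-1}N_jD_j$, where
\[
 D_j=\diag(1,\gamma_j),\qquad
 N_j=\begin{pmatrix}w+\eps/\gamma_j&-\beta\\\beta&w+\eps\gamma_j\end{pmatrix}.
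\]
In the operator norm, $\norm{N_j}\leq|w|+|\beta|+\delta$ and $\norm{D_{j+1}D_j^{-1}}\leq1+\gamma_{j+1}/\gamma_j$. The bound follows from the formula for $\ell$, the cyclicity of the trace, and $|\tr X|\leq2\norm X$ for $2\times2$ matrices.
\end{proof}

Reducing a lower bound to an extremal problem for polynomials is classical~\cite{Ne}. The extra information here is (b): for small $\delta$, the polynomial $\pi_k$ behaves as if it had a zero of order $k/2$ at the origin. Polynomials with such a zero are the incomplete polynomials of Lorentz~\cite{Lo}, whose theory suggests the interval $[1/4,1]$ used below.

\begin{theorem}\label{th:three}
Let $K\geq4$ and $\kappa\geq K^2$. There are a quadratic problem on a separable Hilbert space satisfying \emph{A1)--A4)} and a starting point with $d_0>0$ such that, for every sequence with
\begin{align}\label{eq:window}
 \frac KL\leq\gamma_k\leq\frac1{K\eta}\qquad\forall k\geq1,
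\end{align}
we have
\[
 d_k\geq\frac{d_0}{2(k+1)}\exp\Bigl(-\Bigl(\sqrt3+\frac2{\log K}\Bigr)\frac{k}{\sqrt\kappa}\Bigr)\qquad\forall k\geq1.
\]
\end{theorem}
\begin{proof}
Let $\HH=L^2(J;\RR^{2\times2})$, with normalized Lebesgue measure and the Frobenius norm. Let $T$ be left multiplication by $T(w)$, and let $V$ consist of the functions whose second row vanishes. Then $T$ is self-adjoint with spectrum $\{\eps,1/\eps\}$, so A1)--A4) hold.

Start at $x_0=\diag(1,0)$ and $y_0=\diag(0,1)$. Each column evolves as in the planar problem, so $x_k+y_k=\Pi_k(\cdot)$ and $d_0^2=2$. Put $S=\max_J|\pi_k|$. Expanding $\pi_k$ in Legendre polynomials and applying the Cauchy--Schwarz inequality gives $S\leq(k+1)\norm{\pi_k}_{L^2}$. Also $\norm{\pi_k}_{L^2}\leq\sqrt2\,d_k$. Hence
\begin{align}\label{eq:S}
 d_k\geq\frac{S\,d_0}{2(k+1)}.
\end{align}

To bound $S$ from below, define for complex $\omega$
\[
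 \zeta=\frac{3\omega-1}{3-\omega},\qquad
 w=\frac{4\omega}{(3-\omega)(3\omega-1)},\qquad
 F(\omega)=\zeta^k\pi_k(w).
\]
Since $\zeta w=4\omega/(3-\omega)^2$, the function $F$ is holomorphic for $|\omega|<3$, and $F(1/3)=\ell\,(3/16)^k$. On the unit circle, $|\zeta|=1$ and $w=4/(10-6\operatorname{Re}\omega)\in[1/4,1]\subset J$. By the maximum principle, $|F|\leq S$ on the unit disc. In particular, $\ell\leq(16/3)^kS$.

Let $\delta=1/K$. Then $\eps\leq\delta\leq1/4$, and \eqref{eq:window} is the hypothesis of Proposition~\ref{pr:trace}(b). On the circle $|\omega|=\delta^2$,
\[
 |\zeta|\leq\tfrac12,\qquad|w|\leq2\delta^2,\qquad
 |\beta|^2\leq3\delta^2(1+2\delta^2)\leq4\delta^2.
\]
On this circle we therefore have
\[
 |F|\leq2S\bigl(\tfrac{16}3\cdot\tfrac12\cdot\tfrac72\,\delta\bigr)^k\leq S\,(20\delta)^k.
\]
Hadamard's three-circles theorem now gives
\begin{align}\label{eq:had}
 |F(\omega)|\leq S|\omega|^{k\vartheta}\quad\text{for }\delta^2\leq|\omega|\leq1,\qquad
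 \vartheta:=\frac12-\frac{\log20}{2\log K}.
\end{align}

Take the point $\omega\in(1/3,1)$ at which $w=\sigma$, and write $\zeta=e^{-2\alpha}$ and $\omega=e^{-2\alpha'}$ there. The identities
\[
 w-1=\tfrac3{16}(\zeta+\zeta^{-1}-2),\qquad
 1-w^{-1}=\tfrac34(\omega+\omega^{-1}-2)
\]
show that $\sinh^2\alpha=4\eps^2/3$ and $\sinh^2\alpha'=\eps^2/(3\sigma)$. Consequently,
\[
 \alpha\leq\frac{2\eps}{\sqrt3},\qquad
 \frac\eps{\sqrt3}\geq\alpha'\geq\tanh\alpha'=\frac{\eps}{\sqrt{3+4\eps^2}}\geq\frac\eps{\sqrt3}-\eps^3.
\]
By Proposition~\ref{pr:trace}(a) and \eqref{eq:had}, $e^{-2k\alpha}\leq Se^{-2k\vartheta\alpha'}$. Thus
\begin{align*}
 -\frac{\log S}{k}&\leq2\alpha-\alpha'+\frac{\log20}{\log K}\,\alpha'\\
 &\leq\Bigl(\sqrt3+\eps^2+\frac{\log20}{\sqrt3\log K}\Bigr)\eps
 \leq\Bigl(\sqrt3+\frac2{\log K}\Bigr)\eps.
\end{align*}
The last step uses $(\log20)/\sqrt3<1.8$ and $\eps^2\leq K^{-2}\leq0.1/\log K$. Together with \eqref{eq:S}, this proves the theorem.
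\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] As in Theorem~\ref{th:main}, the problem does not depend on the factors, so adaptive rules are covered. Condition \eqref{eq:window} allows the factors to vary arbitrarily over a range of ratio $\kappa/K^2$ around the best constant value.
\item[(ii)] The Peaceman--Rachford rate $(1-\eps)/(1+\eps)$ is at most $e^{-2\eps}$. For $K\geq2000$ we have $\sqrt3+2/\log K<2$, so no rule satisfying \eqref{eq:window} matches it.
\item[(iii)] Inequality \eqref{eq:S} and Proposition~\ref{pr:trace}(a) do not use \eqref{eq:window}. Chebyshev's bound on the growth of a polynomial outside $J$ gives $1\leq\pi_k(\sigma)\leq S\bigl((1+\eps)/(1-\eps)\bigr)^k$. Hence no unrestricted rule has a better worst-case rate than Peaceman--Rachford.
\end{itemize}

\section{Concluding remarks}\label{sec:cr}

For strongly monotone Lipschitz operators, \eqref{eq:lambda} is the exact limit of what scaling can achieve in the SPDG algorithm. On ill-conditioned problems, the estimate of~\cite{AL} is thus sharp in its leading constant, even against adaptive rules.

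For gradients the answer is not complete. Write the best worst-case rate under \eqref{eq:window} as $\exp(-C/\sqrt\kappa)$. As $K\to\infty$ with $\kappa\geq6K^2$, Theorems~\ref{th:alt} and~\ref{th:three} give
\[
 \sqrt2-o(1)\leq C\leq\sqrt3+o(1).
\]
This places variable scaling strictly between constant scaling, for which the constant is $1$, and over-relaxation, for which it is $2$. We do not know the limiting value of $C$, nor whether factors violating \eqref{eq:window} can give a gain larger than $\sqrt3$.

\end{document}
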